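# A SHORT PROOF OF CONVERGENCE OF THE MITCHELL–DEM'YANOV–MALOZEMOV METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that the method of Mitchell, Dem'yanov and Malozemov converges to the point of least norm in the convex hull of a finite set, for all initial weights and all ways of breaking ties. Earlier proofs count the configurations that a run of truncated steps can visit. We replace the count by the observation that a truncated step cannot lower the least positive weight. A separate short argument bounds the squared error after $k$ steps by $O(s/k)$, where $s$ is the number of points and the constant depends only on the diameter and the initial error.

**1.** Consider points $z_1,\dots,z_s$ of the Euclidean space $E_n$. Write $H$ for the set they form, $L$ for its convex hull, and $z^*$ for the point of $L$ of least norm. Put
$$d=\max_{i,j}\|z_i-z_j\|.$$
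We assume $d>0$, since otherwise $L$ is a single point.

The main theorem of [1, Theorem 3] states that a certain iterative method, now called the MDM method, converges to $z^*$. Our purpose is to prove this more simply. The proof is complete at the end of §4 and uses no result of [1]. Sections 5 and 6 are supplements on which it does not depend.

**2.** A *weight vector* is a vector $A=(\alpha_1,\dots,\alpha_s)$ with nonnegative components whose sum is one. It represents the point $v=\sum_i\alpha_iz_i$, and its *gap* is
$$\Delta(A)=\max_{\alpha_i>0}\,(z_i,v)-\min_{1\le i\le s}\,(z_i,v)\ \ge 0 .$$

LEMMA 1. *If $A$ represents $v$, then*
$$\|v-z^*\|^2\le\|v\|^2-\|z^*\|^2\le 2\Delta(A).\tag{1}$$

*Proof.* On $0\le t\le1$ the function $\|z^*+t(v-z^*)\|^2$ is least at $t=0$, so $(z^*,v-z^*)\ge0$. Next, $(v,v)$ is an average of the numbers $(z_i,v)$ with $\alpha_i>0$, and $(z^*,v)$ is an average of the numbers $(z_i,v)$ with $1\le i\le s$. Hence $(v,v-z^*)\le\Delta(A)$. Both inequalities now follow from
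$$\|v\|^2-\|z^*\|^2=\|v-z^*\|^2+2(z^*,v-z^*)=2(v,v-z^*)-\|v-z^*\|^2.\qquad∎$$

**3.** The method starts from any weight vector $A_0$. Suppose that $A_k=(\alpha_1^{(k)},\dots,\alpha_s^{(k)})$ represents $v_k$. Choose an index $p_k$, the *donor*, that maximizes $(z_i,v_k)$ among the indices of positive weight. Choose an index $q_k$, the *receiver*, that minimizes $(z_i,v_k)$ among all indices. Ties may be broken in any way. Put
$$w_k=z_{p_k}-z_{q_k},\qquad \Delta_k=\Delta(A_k)=(w_k,v_k).$$
The vector $A_{k+1}$ is obtained by moving an amount $\lambda_k$ of weight from the donor to the receiver, so that $v_{k+1}=v_k-\lambda_kw_k$. The amount is chosen to minimize
$$\|v_k-\lambda w_k\|^2=\|v_k\|^2-2\lambda\Delta_k+\lambda^2\|w_k\|^2,\qquad 0\le\lambda\le\alpha^{(k)}_{p_k}.$$
(In [1] it is written $t_k\alpha_k'$.) Thus the errors
$$e_k=\|v_k\|^2-\|z^*\|^2\ge0$$
do not increase.

If $\Delta_k>0$, then $p_k\ne q_k$ and $\lambda_k=\min\{\alpha^{(k)}_{p_k},\,\Delta_k/\|w_k\|^2\}$. Since $\lambda_k\|w_k\|^2\le\Delta_k$ and $\|w_k\|\le d$, we obtain
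$$e_k-e_{k+1}\ge\lambda_k\Delta_k,\tag{2}$$
$$\lambda_k<\Delta_k/d^2\quad\Longrightarrow\quad\lambda_k=\alpha^{(k)}_{p_k}.\tag{3}$$
Both statements hold trivially if $\Delta_k=0$. A step with $\lambda_k=\alpha^{(k)}_{p_k}$, in which the donor gives up its whole weight, is called *truncated*.

**4.** We can now prove the main theorem.

THEOREM 1. *For every $A_0$ and every way of breaking ties, $v_k\to z^*$.*

*Proof.* By (1) it suffices to show that the limit of $e_k$ is zero. Suppose that it equals $2\varepsilon>0$. Then $\Delta_k\ge\varepsilon$ for all $k$ by (1), so $\lambda_k\to0$ by (2). By (3), all steps from some step $K$ onward are truncated.

Let $\mu$ be the least positive component of $A_K$. A truncated step replaces two weights $\alpha>0$ and $\beta\ge0$ by $0$ and $\alpha+\beta$, so no weight in the interval $(0,\mu)$ can appear after step $K$. Therefore $\lambda_k=\alpha^{(k)}_{p_k}\ge\mu$ for all $k\ge K$, which contradicts $\lambda_k\to0$. ∎

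*Remark.* Neither $s$ nor $n$ plays a role in this argument. The same proof gives $\|v_k-z^*\|\to0$ when $H$ is a nonempty compact subset of a real Hilbert space, $L$ is its closed convex hull, and $A_0$ has finitely many positive components. Compactness of $H$ serves only to ensure that $d$ is finite and that a receiver exists.

**5.** From now on $H$ is finite again. Two further properties of the method [1, Theorems 4 and 5] can also be obtained without counting configurations.

THEOREM 2. *For all sufficiently large $k$ we have $(v_k,z^*)=(z^*,z^*)$. Moreover, $\Delta_k\to0$.*

*Proof.* Let $J=\{i:(z_i,z^*)=(z^*,z^*)\}$. The proof of Lemma 1 shows that $(z_i,z^*)\ge(z^*,z^*)$ for all $i$. As $z^*$ is an average of the $z_i$, the set $J$ is nonempty. By Theorem 1 and (2), there are $\tau>0$ and $K$ such that, for $k\ge K$,
$$(z_i-z_j,v_k)\ge\tau\quad(i\notin J,\ j\in J),\qquad\qquad\lambda_k\Delta_k<\tau^2/d^2 .$$

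Let $k\ge K$. Then $q_k\in J$, so no index outside $J$ gains weight. If some index outside $J$ has positive weight, then $p_k\notin J$ and $\Delta_k\ge\tau$. In that case $\lambda_k<\Delta_k/d^2$, and by (3) the donor loses its whole weight, permanently.

Hence all the weight lies on $J$ for $k\ge K+s$, which gives the first assertion. For these $k$ we also have $(w_k,z^*)=0$, so
$$\Delta_k=(w_k,v_k-z^*)\le d\,\|v_k-z^*\|\to0.\qquad∎$$

**6.** The proof of Theorem 1 gives no rate of convergence. A rate follows from (2) and (3) if the steps are taken $s$ at a time.

LEMMA 2. *For any $k\ge0$, let $m=\min_{k\le j<k+s}\Delta_j$. Then*
$$e_k-e_{k+s}\ge m^2/d^2.\tag{4}$$

*Proof.* Let $\Lambda=\lambda_k+\dots+\lambda_{k+s-1}$. By (2), $e_k-e_{k+s}\ge m\Lambda$, so it suffices to show that $\Lambda\ge m/d^2$. Suppose that $\Lambda<m/d^2$. Then $m>0$, and by (3) all $s$ steps are truncated.

There are two steps $j<l$ among them with $q_j=p_l$. Indeed, if an index is the donor twice, it must receive weight in between. Otherwise each of the $s$ indices is the donor once; in particular $q_k$ is, and not at step $k$.

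By the choice of $q_j$ we have $(z_{q_j}-z_{q_l},v_j)\le0$. Since $\|v_l-v_j\|\le d\Lambda$, it follows that
$$m\le\Delta_l=(z_{q_j}-z_{q_l},v_l)\le(z_{q_j}-z_{q_l},v_l-v_j)\le d^2\Lambda<m,$$
a contradiction. ∎

THEOREM 3. *Let $C=\max\{e_0,8d^2\}$. For all $k\ge0$,*
$$\|v_k-z^*\|^2\le e_k\le\frac{Cs}{k+1}.$$

*Proof.* Put $a_N=e_{Ns}$. In Lemma 2 we have $m\ge e_{k+s}/2$ by (1). Hence (4) gives $a_N\ge a_{N+1}+2a_{N+1}^2/C$. If $a_{N+1}>C/(N+2)$, then
$$a_N>\frac{C(N+4)}{(N+2)^2}\ge\frac{C}{N+1}.$$
Since $a_0\le C$, induction yields $a_N\le C/(N+1)$ for all $N$. Now take $N=\lfloor k/s\rfloor$, for which $e_k\le a_N$ and $N+1\ge(k+1)/s$. ∎

*Remark.* Lacoste-Julien and Jaggi [2, Theorem 3 and §3.1] show that there is a number $\omega>0$, the pyramidal width of $H$, such that
$$\omega\,(v,v-z^*)\le\Delta(A)\,\|v-z^*\|$$
whenever $A$ represents $v$. With the identity in the proof of Lemma 1, this gives $e_j\le\Delta_j^2/\omega^2$. Thus $m^2\ge\omega^2e_{k+s}$ in (4), and
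$$e_k\le e_0\,(1+\omega^2/d^2)^{-\lfloor k/s\rfloor}.$$
The error therefore contracts every $s$ steps, whereas [2, Theorem 1] guarantees on average one contraction in $3\,s!+1$ steps.

**7.** The method, the gap $\Delta$ and the outline of §5 are due to Mitchell, Dem'yanov and Malozemov [1]. So is the observation that, if the gap stays away from zero, all late steps are truncated. Inequalities (1) and (2) are standard.

The difficulty is to exclude an endless run of truncated steps. In [1] this is done by combining strict decrease of the norm with a remark, credited to M. S. Al'tmark and not proved there, that such a run visits only finitely many points. The count is made explicit in [2], where it produces the factorial above, and it is still used in the recent analysis [3]. López and Dorronsoro gave simplified convergence proofs for the MDM method and the related SMO method [4], [5]. As reported in [6], the proof in [5] also rests on a bound for the number of consecutive truncated steps. We have not been able to consult the full texts of [4] and [5].

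The new element of §4, to our knowledge, is the use of the least positive weight. It removes the enumeration of configurations, the appeal to strict decrease and the passage to subsequences. It also removes the need for $H$ to be finite. Tsuji, Tanaka and Pokutta [7] identified the count as the obstacle in infinite dimensions and avoided it by changing the method. The argument of Lemma 2, that a receiver cannot become a donor unless the iterate moves appreciably, is related in spirit to Lin's asymptotic analysis of decomposition methods [8].
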